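\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathcal T}
\newcommand{\F}{\mathcal F}
\newcommand{\M}{\mathcal M}
\newcommand{\ii}{{\rm i}}
\newcommand{\ee}{{\rm e}}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Dependence of $L^p$ prediction errors on $p$]{Dependence of $L^p$ prediction errors on the exponent: a critical ratio and a converse of Szeg\H{o}'s theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{60G25, 30H10, 42A10, 43A17.}

\begin{abstract}
Let $d_p(\mu;S)$ be the infimum of $\int|1-\tau|^p\,d\mu$ over the trigonometric polynomials $\tau$ with frequencies in $S$. For a non-empty set $S$ of positive integers and distinct $p,q\in(0,\infty)$ it is shown that $d_p(\mu;S)\le d_q(\mu;S)$ for all $\mu$ if and only if $S$ is a semigroup and $q/p$ is either an integer or at least the number of gaps of $S$. If this condition fails and $S$ has finitely many gaps, the quotient $d_p/d_q$ is unbounded. For prediction $m$ steps ahead the admissible ratios form the set $\N\cup[m-1,\infty)$. This disproves an assertion of Frank and Klotz and gives its sharp replacement. Furthermore, the closed subsets of an LCA group whose prediction error is independent of $p$ for all $\mu$ are determined. For this independence it suffices that $d_p\le d_q$ for all $\mu$ and a single pair $p>q$ with $p\ge1$.
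\end{abstract}

\maketitle

%=============================================%

\section{Introduction}

Linear prediction of a weakly stationary process is an approximation problem in the space $L^2$ of its spectral measure. For a harmonizable symmetric $p$-stable process the same problem has to be solved in $L^p$, cf.~\cite{CS}, where explicit solutions are rare. One would therefore like to know what the error for one exponent tells about the error for another.

Let $G$ be a locally compact abelian (LCA) group, $\Gamma$ its dual, and $e_x$ the character of $\Gamma$ given by $x\in G$. Write $\M$ for the set of non-zero finite non-negative regular Borel measures on $\Gamma$, and $\N:=\{1,2,\dots\}$, $\N_0:=\N\cup\{0\}$. For $S\subseteq G\setminus\{0\}$ let $\T(S)$ be the complex linear span of the $e_x$, $x\in S$. The error of prediction at $0$ from observations on $S$ is
\[
 d_p(\mu;S):=\inf\Big\{\int|1-\tau|^p\,d\mu:\tau\in\T(S)\Big\},\qquad \mu\in\M,\ p\in(0,\infty).
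\]

By Szeg\H{o}'s theorem, $d_p(\mu;\N)$ is the geometric mean of the density of $\mu$, whatever the value of $p$. The theorem was carried over to half-planes in $\Z^2$ by Helson and Lowdenslager \cite{HL} and later to uniform algebras, cf.~\cite{Ga}. For $L^p$ random fields see \cite{CH}. Prediction $m$ steps ahead corresponds to $S_m:=\{m,m+1,\dots\}$. Suppose that $\mu$ has density $|h|^2$, where $h(z)=\sum b_jz^j$ is outer. Cambanis and Soltani \cite{CS} and Rajput and Sundberg \cite{RS} proved, for $p\in(1,2]$ and $p\in(1,\infty)$ respectively, that
\begin{equation}\label{e1.1}
 d_p(\mu;S_m)=\sum_{j<m}|b_j|^2
\end{equation}
if the polynomial $\sum_{j<m}b_jz^j$ has no zero in the open unit disc. In their study of the stability of prediction, Frank and Klotz \cite[Corollary 5.12]{FK} assert that the condition on the zeros can be dropped, so that $d_p(\mu;S_m)$ would never depend on $p\in[1,\infty)$. This is not correct, cf.~Example \ref{ex3.1}. That zeros make the answer depend on $p$ is to be expected from the classical theory of extremal problems in $H^p$, cf.~\cite[Ch.~8]{Du} and \cite{RS}, and we claim no novelty for this fact alone. Our purpose is to find out how much of the independence survives.

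Given $S$, $p$ and $q$, consider the following two comparisons:
\begin{itemize}
\item[(C1)] $d_p(\mu;S)\le d_q(\mu;S)$ for all $\mu\in\M$,
\item[(C2)] $d_p(\mu;S)\le C\,d_q(\mu;S)$ for all $\mu\in\M$, with some finite $C=C(S,p,q)$.
\end{itemize}
We call $S$ a semigroup if $S+S\subseteq S$. If $\emptyset\ne S\subseteq\N$ and $k$ is the greatest common divisor of $S$, the elements of $k\N\setminus S$ are called the gaps of $S$, and $g(S)$ denotes their number. Recall that a semigroup has only finitely many gaps. Our main result reads as follows.

\begin{theorem}\label{t1.1}
Let $G=\Z$, let $S$ be a non-empty subset of $\N$, and let $p,q\in(0,\infty)$, $p\ne q$.
\begin{itemize}
\item[(i)] Inequality {\rm(C1)} holds if and only if $S$ is a semigroup and
\begin{equation}\label{e1.2}
 \frac qp\in\N\cup[g(S),\infty).
\end{equation}
\item[(ii)] If $g(S)<\infty$, then {\rm(C2)} is equivalent to {\rm(C1)}.
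\end{itemize}
\end{theorem}

Since $g(S_m)=m-1$, the independence in Szeg\H{o}'s theorem is the case without gaps. The two-step error is non-decreasing in $p$. For $m\ge3$ and $p\in(1,2)$, the range of the stable processes, the quotient $d_p(\mu;S_m)/d_2(\mu;S_m)$ takes arbitrarily small as well as arbitrarily large values. The proof uses no formula for the error. For a past with missing values such formulas are a difficult matter if $p\neq2$, cf.~\cite{PIK}.

Sets of exponents like (\ref{e1.2}) are familiar from a theorem of FitzGerald and Horn \cite{FH}: the entrywise power with exponent $s>0$ preserves positive semidefiniteness of all $n\times n$ matrices with non-negative entries if and only if $s\in\N\cup[n-2,\infty)$. For $S=S_m$ the threshold was suggested by that theorem, applied to the Pick kernel
\[
 \frac{1-(xy)^\theta}{1-xy}=\theta\int_0^1(u+(1-u)xy)^{\theta-1}\,du
\]
of the function $x^\theta$ on $(0,1)$. To handle arbitrary gaps we use a different argument, which does not rely on \cite{FH}. We have not found Theorem \ref{t1.1} in the literature, not even for $S=S_m$, $m\ge3$.

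The second result shows how far the independence itself extends. Let $\langle A\rangle$ denote the subgroup generated algebraically by $A\subseteq G$. Consider the following half-space condition, in which no continuity is required:
\begin{itemize}
\item[(H)] For every finite non-empty set $A\subseteq S$ there is a non-zero homomorphism $\psi:\langle A\rangle\to\R$ such that $\psi\ge0$ on $A$ and $\{x\in\langle A\rangle:\psi(x)>0\}\subseteq S$.
\end{itemize}

\begin{theorem}\label{t1.2}
Let $S$ be a non-empty closed subset of an LCA group $G$ with $0\notin S$. The following assertions are equivalent:
\begin{itemize}
\item[(i)] For every $\mu\in\M$ the error $d_p(\mu;S)$ is independent of $p\in(0,\infty)$.
\item[(ii)] Inequality {\rm(C1)} holds for some pair $p>q>0$ with $p\ge1$.
\item[(iii)] The set $S$ satisfies {\rm(H)}.
\end{itemize}
\end{theorem}

The assumption on $S$ is harmless. Since $x\mapsto e_x$ is continuous from $G$ to $L^p(\mu)$, passing to the closure of $S$ does not change the errors, and all of them vanish if the closure contains $0$. The implication (iii) $\to$ (i) follows the classical lines of \cite{HL,Ga}. The point of the theorem is the converse (ii) $\to$ (iii).

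Section 2 collects some elementary facts. In Section 3 we construct the spectral measures which yield the negative parts of Theorem \ref{t1.1}, with explicit rates. Section 4 contains the affirmative part. Its core is a substitute for the fractional power of a polynomial with zeros in the unit disc. Theorem \ref{t1.2} is proved in Section 5. In Section 6 it is shown that for orthants in $\Z^r$, $r\ge2$, and for extrapolation in continuous time only integer ratios remain. We do not classify (C1) for $p<q$ and sets $S\subseteq\Z$ containing numbers of both signs, nor (C2) for sets with infinitely many gaps.

%=============================================%

\section{General results}

Throughout the paper
\[
 \theta:=\frac qp .
\]
If $\Gamma$ is compact, $\lambda$ is its Haar probability measure. The dual of $\Z$ is identified with the unit circle, so that $e_n(z)=z^n$. We write $(x)_n:=x(x+1)\cdots(x+n-1)$. Real powers of a power series with constant term $1$ are defined by the binomial series.

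Set $\F(S):=1+\T(S)$ and let $\overline\F(S)$ be its uniform closure. Then $d_p(\mu;S)$ is the infimum of $\int|F|^p\,d\mu$ over either of these sets. If $S\subseteq\N$, then $\overline\F(S)$ contains every function $1+\sum_{n\in S}c_nz^n$ which is analytic in a neighbourhood of the closed unit disc.

\begin{lemma}\label{l2.1}
Assume that for all $F\in\F(S)$ and $\varepsilon>0$ there is $F^*\in\overline\F(S)$ with $|F^*|\le(|F|+\varepsilon)^\theta$ on $\Gamma$. Then {\rm(C1)} holds. In particular, {\rm(C1)} holds if $S$ is a semigroup and $\theta\in\N$.
\end{lemma}

\begin{proof}
We have $d_p(\mu;S)\le\int(|F|+\varepsilon)^q\,d\mu$. Let $\varepsilon\to0$ and take the infimum over $F$. For the second assertion choose $F^*=F^\theta$.
\end{proof}

\begin{lemma}\label{l2.2}
Let $G$ be discrete and let $\pi:G\to\Z$ be a non-zero homomorphism with $0\notin\pi(S)$. Each of {\rm(C1)} and {\rm(C2)} passes from $S$ to $\pi(S)$. If $G=\Z$, each of them also passes from $\pi(S)$ to $S$.
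\end{lemma}

\begin{proof}
The dual map $\hat\pi$ from the circle to $\Gamma$ satisfies $e_x\circ\hat\pi=e_{\pi(x)}$. Hence $d_p(\mu;\pi(S))=d_p(\hat\pi_*\mu;S)$ for all $p$, where $\hat\pi_*\mu$ is the image measure. If $G=\Z$, then $\hat\pi(z)=z^k$ with $k\ne0$, and every measure is such an image.
\end{proof}

\begin{lemma}\label{l2.3}
Let $B(z)=\sum\beta_nz^n$ be analytic in a neighbourhood of the closed unit disc and $p\in(0,\infty)$. Then $|B(z)|^p\le3\int|B|^p\,d\lambda$ for $|z|\le\frac12$, and $|\beta_n|^p\le3\cdot2^{np}\int|B|^p\,d\lambda$ for $n\in\N_0$.
\end{lemma}

\begin{proof}
The subharmonic function $|B|^p$ is majorized by its Poisson integral. This gives the first estimate, and Cauchy's inequality gives the second.
\end{proof}

%=============================================%

\section{Prediction from an incomplete past: lower bounds}

We start with the simplest case in which (\ref{e1.1}) fails.

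\begin{example}\label{ex3.1}
Let $h(z)=\ee^{tz}$, $t>0$, and $d\mu=|h|^2d\lambda$. For $F\in\F(S_2)$ we have $Fh=1+tz+\cdots$, so that $d_2(\mu;S_2)\ge1+t^2$ by Parseval's identity. On the other hand, the function $(1+2tz/p)\ee^{-2tz/p}$ belongs to $\overline\F(S_2)$. Hence
\[
 d_p(\mu;S_2)\le\int|1+2tz/p|^p\,d\lambda\le(1+2t/p)^p .
\]
Thus $d_2(\mu;S_2)=1+t^2$, whereas $d_p(\mu;S_2)=o(t^2)$ as $t\to\infty$ for every $p<2$. For $t=3$ one gets $d_1\le7<10=d_2$.

This contradicts Corollary 5.12 of \cite{FK}, and also the case $p=1$ of Theorem 5.10 as stated there. The proof of that corollary replaces $h$ by its Taylor polynomial, which need not be outer.
\end{example}

In the rest of this section $c$ denotes positive constants which may depend on $S$, $p$ and $q$, but not on $t$ or $F$. Given a polynomial $\ell$ of degree at most $N$ with $\ell(0)=0$, define
\begin{equation}\label{e3.1}
 d\mu_t:=|\exp\ell(tz)|^q\,d\lambda,\qquad t\ge1 .
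\end{equation}
These densities are smooth and strictly positive, and their geometric mean is $1$. By Jensen's inequality all errors $d_p(\mu_t;S)$, $S\subseteq\N$, are at least $1$. For $F\in\F(S)$ write
\begin{equation}\label{e3.2}
 B(z):=F(z)\exp(\theta\ell(tz))=\sum_{n\ge0}\beta_nz^n,\qquad\beta_0=1 .
\end{equation}
Lemma \ref{l2.3} yields
\begin{equation}\label{e3.3}
 \int|F|^p\,d\mu_t=\int|B|^p\,d\lambda\ge c\max_{n\le N}|\beta_n|^p .
\end{equation}

\begin{theorem}\label{t3.2}
Let $J\subseteq\N$ be a set of $g\in\N$ elements, $S=\N\setminus J$ and $N=\max J$. Define $\mu_t$ by {\rm(\ref{e3.1})} with $\ell(z)=-\sum_{n=1}^Nz^n/n$. If $\theta\notin\N$, then
\[
 d_q(\mu_t;S)\le(1+t)^q\qquad\text{and}\qquad d_p(\mu_t;S)\ge c\,t^{gp},\qquad t\ge1 .
\]
In particular, {\rm(C2)} fails if $\theta\notin\N$ and $\theta<g$.
\end{theorem}

\begin{proof}
We have $\exp\ell(z)\equiv1-z$ modulo $z^{N+1}$. Therefore
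\begin{equation}\label{e3.4}
 F_t(z):=(1-tz)\exp(-\ell(tz))
\end{equation}
belongs to $\overline\F(S)$, and $d_q(\mu_t;S)\le\int|1-tz|^q\,d\lambda\le(1+t)^q$.

To prove the lower bound set $J_0:=J\cup\{0\}$ and $\kappa:=\theta-g+1$. As $\kappa$ is not an integer, we can define a linear functional on power series by
\[
 L\Big(\sum_nc_nz^n\Big):=\sum_{n\in J_0}\frac{n!}{(\kappa)_n}\,\frac{c_n}{\prod_{j\in J_0\setminus\{n\}}(n-j)} .
\]
The $n$-th coefficient of $(1-z)^{-\kappa-l}$, $l\in\N_0$, equals
\[
 \frac{(\kappa+l)_n}{n!}=\frac{(\kappa)_n}{n!}\cdot\frac{(\kappa+n)_l}{(\kappa)_l},
\]
and the last factor is a polynomial of degree $l$ in $n$. A divided difference with $g+1$ nodes annihilates polynomials of degree less than $g$. Hence $L$ vanishes on the series $(1-z)^{-\kappa-l}$, $0\le l<g$. They span the same space as the series $z^n(1-z)^{-\theta}$, $0\le n<g$.

Now let $F\in\F(S)$. By (\ref{e3.2}), $F(z/t)\equiv B(z/t)(1-z)^{-\theta}$ modulo $z^{N+1}$. Since the coefficients of $F$ with indices in $J$ vanish, we obtain
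\[
 0\ne L(1)=L(F(z/t))=\sum_{n=g}^N\beta_nt^{-n}L\big(z^n(1-z)^{-\theta}\big).
\]
Consequently $\max_{n\le N}|\beta_n|\ge c\,t^g$, and (\ref{e3.3}) completes the proof.
\end{proof}

If $S$ is not a semigroup, even large or integer ratios do not help.

\begin{proposition}\label{p3.3}
Let $p\ne q$ and assume that $S\subseteq\N$ is not a semigroup.
\begin{itemize}
\item[(i)] Inequality {\rm(C1)} fails.
\item[(ii)] If $\N\setminus S$ is finite, there are measures of the form {\rm(\ref{e3.1})} with $d_q(\mu_t;S)=1$ and $d_p(\mu_t;S)\ge c\,t^p$, $t\ge1$. In particular, {\rm(C2)} fails.
\end{itemize}
\end{proposition}

\begin{proof}
Choose $x,y\in S$ with $n:=x+y\notin S$. Put $P(z):=1+\varepsilon(z^x+z^y)$ and write $P^\theta=\sum c_jz^j$. The coefficient $c_n$ is a polynomial in $\varepsilon$ whose quadratic term is a positive multiple of $\binom\theta2\varepsilon^2$. Since $\theta\ne1$, we can fix $\varepsilon\in(0,\frac12)$ such that $c_n\ne0$.

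(i) For $d\mu:=|P|^{-q}d\lambda$ we have $d_q(\mu;S)\le1$. Suppose that $d_p(\mu;S)\le1$. Then there are $F_l\in\F(S)$ such that the functions $B_l:=F_lP^{-\theta}$ satisfy $\limsup\int|B_l|^p\,d\lambda\le1$. By Lemma \ref{l2.3} and Montel's theorem we may assume that $(B_l)$ converges locally uniformly in $|z|<\frac12$ to a function $B$ with $B(0)=1$. Integral means increase with the radius, so the mean of $|B|^p$ over any small circle about $0$ is at most $1$. Parseval's identity for $B^{p/2}$ shows that $B=1$. Thus $F_l\to P^\theta$ uniformly near $0$. This is impossible, since the $n$-th coefficient of each $F_l$ is $0$.

(ii) Let $N:=\max(\N\setminus S)$ and let $\ell$ be the $N$-th Taylor polynomial of $-\log P$. The function $\exp(-\ell(tz))$ agrees with $P(tz)$ modulo $z^{N+1}$. Hence it belongs to $\overline\F(S)$, and $d_q(\mu_t;S)=1$. For $F\in\F(S)$ we have $F(z)\equiv B(z)P(tz)^\theta$ modulo $z^{N+1}$. The $n$-th coefficient gives
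\[
 0=c_nt^n+\sum_{j=1}^n\beta_jc_{n-j}t^{n-j}.
\]
Therefore $\max_{j\le N}|\beta_j|\ge c\,t$, and (\ref{e3.3}) applies.
\end{proof}

The hypothesis $g(S)<\infty$ in Theorem \ref{t1.1}(ii) is needed.

\begin{example}\label{ex3.4}
Let $S=\{1\}$ and $p>q$. On the unit circle $|1-bz|=|\bar z-b|$, and this does not increase if $b$ is replaced by the nearest point of the closed unit disc. So only functions with $|F|\le2$ matter for $d_q(\mu;S)$, and $d_p(\mu;S)\le2^{p-q}d_q(\mu;S)$. Thus (C2) holds, whereas (C1) fails by Proposition \ref{p3.3}(i).
\end{example}

%=============================================%

\section{Prediction from an incomplete past: upper bounds}

Let $S\subseteq\N$ be a semigroup. If $F\in\F(S)$ has no zeros in the closed unit disc, one can take $F^*=F^\theta$ in Lemma \ref{l2.1}. In general $F^\theta$ has branch points. The next theorem says that for $\theta>g$ they can be removed without increasing the modulus on the circle and without creating frequencies outside $S$.

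\begin{theorem}\label{t4.1}
Let $S\subseteq\N$ be a semigroup such that $\N\setminus S$ has $g<\infty$ elements, and let $\theta>g$, $\theta\notin\N$. If $F\in\F(S)$ has no zeros on the unit circle, there is $F^*\in\overline\F(S)$ with $|F^*|\le|F|^\theta$ on the circle.
\end{theorem}

Each branch point will be cancelled by a factor $E$, whose derivative is constructed first. The counting of sign changes in the following lemma is a standard device of total positivity, cf.~\cite{Ka}. Zero terms are disregarded when sign changes are counted.

\begin{lemma}\label{l4.2}
Let $J\subseteq\N$ be a set of $g\in\N_0$ elements, $\alpha>0$ and $v>1$. There are numbers $b_0,\dots,b_g\ge0$, not all zero, such that the coefficient of $z^{j-1}$ in
\begin{equation}\label{e4.1}
 R(z):=\sum_{l=0}^gb_l(-z)^l(1-2vz+z^2)^{-\alpha-l}
\end{equation}
vanishes for every $j\in J$.
\end{lemma}

\begin{proof}
We may assume $g\ge1$. Put $I:=\{j-1:j\in J\}$. The Gegenbauer polynomials $C_n$ are defined by $(1-2xz+z^2)^{-\alpha}=\sum_nC_n(x)z^n$. Differentiation with respect to $x$ gives
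\begin{equation}\label{e4.2}
 \sum_nC_n^{(l)}(x)z^n=2^l(\alpha)_l\,z^l(1-2xz+z^2)^{-\alpha-l}.
\end{equation}
So we have to show that $0$ lies in the convex hull of the vectors $((-1)^lC_n^{(l)}(v))_{n\in I}$, $0\le l\le g$. If it does not, separation yields a real polynomial $y=\sum_{n\in I}c_nC_n$ with $(-1)^ly^{(l)}(v)>0$ for $0\le l\le g$. By the Budan--Fourier theorem, the number of sign changes of the sequence $(y^{(l)}(x))_{l\ge0}$ is a non-increasing function of $x\in\R$, cf.~\cite[Section 2.2]{BPR}. Hence $(y^{(l)}(1))_{l\ge0}$ has at least $g$ sign changes.

Put $\rho_n:=n(n+2\alpha)$ and
\[
 A_l(n):=\prod_{j=0}^{l-1}(\rho_n-\rho_j)=\prod_{j=0}^{l-1}(n-j)(n+j+2\alpha).
\]
Then $A_l(n)>0$ for $l\le n$ and $A_l(n)=0$ for $l>n$. For $x=1$ the right-hand side of (\ref{e4.2}) is $2^l(\alpha)_lz^l(1-z)^{-2\alpha-2l}$, whence
\[
 C_n^{(l)}(1)=\frac{2^l(\alpha)_l}{(2\alpha)_{2l}}\cdot\frac{(2\alpha)_n}{n!}\,A_l(n).
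\]
We therefore get a contradiction if we show that any real sequence of the form $s_l=\sum_{n\in I}c'_nA_l(n)$, where $I\subseteq\N_0$ has $g$ elements, has at most $g-1$ sign changes.

This is clear for $g=1$. Let $g\ge2$ and $N:=\max I$. Then $s_l=0$ for $l>N$, and for $0\le l<N$
\[
 A_{l+1}(N)\Big(\frac{s_{l+1}}{A_{l+1}(N)}-\frac{s_l}{A_l(N)}\Big)=\sum_{n\in I\setminus\{N\}}c'_n(\rho_n-\rho_N)A_l(n).
\]
By induction the right-hand side has at most $g-2$ sign changes. A finite sequence has at most one sign change more than the sequence of its differences. Hence $(s_l/A_l(N))_{0\le l\le N}$ has at most $g-1$ sign changes, and so has $(s_l)$.
\end{proof}

The non-negativity of the $b_l$ is what controls the modulus on the circle.

\begin{lemma}\label{l4.3}
Let $J\subseteq\N$ be a set of $g\in\N_0$ elements, let $\theta>g$, $\theta\notin\N$, and $a\in(0,1)$. There is a function $Y_a$, analytic in $|z|<1/a$, with the following properties:
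\begin{itemize}
\item[(i)] The Taylor series of $(1-z/a)^{-\theta}Y_a(z)$ at $0$ has constant term $1$, and its coefficients with indices in $J$ vanish.
\item[(ii)] $|Y_a(z)|\le|1-z/a|^\theta$ for $|z|=1$.
\end{itemize}
\end{lemma}

\begin{proof}
Multiplication by $1-z/a$ turns a solution for $\theta$ into a solution for $\theta+1$. So we may assume that $\theta=g+\eta$ with $\eta\in(0,1)$. Take $R$ from Lemma \ref{l4.2} with $\alpha:=1+\eta$ and $v:=(a+1/a)/2$. Since $1-2vz+z^2=(1-z/a)(1-az)$, we have $R=(1-z/a)^{-\theta-1}R_1$, where $R_1$ is analytic in $|z|<1/a$. Consider the equation
\[
 (1-z/a)Y'+(\theta/a)Y=R_1 .
\]
If $R_1=\sum r_n(1-z/a)^n$ near $a$, then $Y:=a\sum r_n(\theta-n)^{-1}(1-z/a)^n$ is an analytic solution near $a$. The equation is linear and $a$ is its only singular point in $|z|<1/a$, so $Y$ extends analytically to this disc. On the disc slit along $[a,1/a)$ the function
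\[
 E(z):=(1-z/a)^{-\theta}Y(z)
\]
satisfies $E'=R$. In particular, its Taylor coefficients at $0$ with indices in $J$ vanish. We shall show that $E(0)>0$ and that $|E(z)|\le E(0)$ for $|z|=1$, $z\ne1$. Then $Y_a:=Y/E(0)$ has the required properties.

Let $z=-\ee^{\ii s}$, $|s|<\pi$. Then $1-2vz+z^2=\ee^{\ii s}(2v+2\cos s)$, and (\ref{e4.1}) becomes
\[
 R(-\ee^{\ii s})=\ee^{-\ii\alpha s}w(s),\qquad w(s):=\sum_{l=0}^gb_l(2v+2\cos s)^{-\alpha-l}.
\]
The function $w$ is positive, even and $2\pi$-periodic, and $w'\ge0$ on $[0,\pi]$. Put
\[
 \phi(s):=\ee^{\ii\eta s}E(-\ee^{\ii s})=a^\theta\ee^{-\ii gs}(1+a\ee^{-\ii s})^{-\theta}Y(-\ee^{\ii s}).
\]
The last expression extends $\phi$ to a smooth $2\pi$-periodic function, and $E'=R$ gives
\begin{equation}\label{e4.3}
 \phi'=\ii\eta\phi-\ii w .
\end{equation}
Since $\eta\notin\Z$, this equation has only one $2\pi$-periodic solution. Hence $\phi(-s)=\overline{\phi(s)}$. Write $\phi=\phi_1+\ii\phi_2$ with real $\phi_1,\phi_2$. Then $\phi_2(0)=\phi_2(\pi)=0$, and (\ref{e4.3}) reads
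\begin{equation}\label{e4.4}
 \phi_1'=-\eta\phi_2,\qquad\phi_2'=\eta\phi_1-w .
\end{equation}
It follows that $-\phi_2''-\eta^2\phi_2=w'$. Solving this boundary value problem and using $0<\eta<1$, we get for $s\in[0,\pi]$
\[
 \phi_2(s)=\int_0^\pi\frac{\sin(\eta\min(s,u))\,\sin(\eta(\pi-\max(s,u)))}{\eta\sin\eta\pi}\,w'(u)\,du\ge0 .
\]
By (\ref{e4.4}), $(|\phi|^2)'=-2w\phi_2\le0$ on $[0,\pi]$. As $|\phi|$ is even, it attains its maximum at $0$. Moreover $\phi_2'(0)\ge0$, so that $\eta\phi(0)=\phi_2'(0)+w(0)>0$. Thus $E(-1)>0$ and $|E|\le E(-1)$ on the circle. Finally, $R\ge0$ on $[-1,0]$ by (\ref{e4.1}), and therefore $E(0)\ge E(-1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4.1}]
Write $F(z)=\prod_j(1-z/z_j)$ and $J:=\N\setminus S$. If $|z_j|>1$, put $X_j(z):=(1-z/z_j)^\theta$. If $|z_j|<1$, put $X_j(z):=Y_{|z_j|}(|z_j|z/z_j)$ with the function from Lemma \ref{l4.3}. The product $F^*:=\prod_jX_j$ is analytic in a neighbourhood of the closed unit disc, and $|F^*|\le|F|^\theta$ on the circle.

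By Lemma \ref{l4.3}(i), the Taylor series of $F^*$ is the product of $F^\theta$ and of finitely many series of the form $1+\sum_{n\in S}c_nz^n$. Since $S$ is a semigroup, this form is preserved under real powers and under products. Hence $F^*\in\overline\F(S)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1.1}]
By Lemma \ref{l2.2} we may assume that the greatest common divisor of $S$ is $1$. If $S$ is not a semigroup, both assertions follow from Proposition \ref{p3.3}. Let $S$ be a semigroup, so that $g:=g(S)<\infty$. If (\ref{e1.2}) is violated, then (C2), and hence (C1), fails by Theorem \ref{t3.2}. If $\theta\in\N$, then (C1) holds by Lemma \ref{l2.1}.

It remains to consider $\theta>g$, $\theta\notin\N$. Given $F\in\F(S)$ and $\varepsilon>0$, choose $r<1$ such that $F(rz)$ has no zeros on the unit circle and differs there from $F(z)$ by less than $\varepsilon$. Theorem \ref{t4.1}, applied to $F(rz)$, yields the hypothesis of Lemma \ref{l2.1}, and (C1) follows.
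\end{proof}

\begin{corollary}\label{c4.4}
Let $m\in\N$ and $p,q\in(0,\infty)$. If $q/p\in\N\cup[m-1,\infty)$, then $d_p(\mu;S_m)\le d_q(\mu;S_m)$ for all $\mu\in\M$, with equality for $\mu=\lambda$. Otherwise the measures of Theorem \ref{t3.2} satisfy
\[
 \frac{d_p(\mu_t;S_m)}{d_q(\mu_t;S_m)}\ge c\,t^{(m-1)p-q}\to\infty\qquad(t\to\infty).
\]
\end{corollary}

%=============================================%

\section{Independence of the exponent}

In this section we prove Theorem \ref{t1.2}. Let $\mathcal N(S)$ be the set of complex regular measures $\sigma$ on $\Gamma$ with $\int F\,d\sigma=1$ for all $F\in\F(S)$. Let $\mathcal R(S)$ be the set of its non-negative members, which are probability measures. The link between the three assertions is the following property:
\begin{itemize}
\item[(J)] $\int\log|F|\,d\sigma\ge0$ for all $F\in\F(S)$ and all $\sigma\in\mathcal R(S)$.
\end{itemize}
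In the language of uniform algebras, every representing measure is a Jensen measure, cf.~\cite{Ga}. Note, however, that $\T(S)$ is not assumed to be an algebra.

\begin{lemma}\label{l5.1}
If {\rm(C1)} holds for some pair $p>q$ with $p\ge1$, then $S$ has property {\rm(J)}.
\end{lemma}

\begin{proof}
Let $\mathcal U$ be the set of continuous functions $u$ on $\Gamma$ with $0<\inf u\le\sup u<\infty$ such that $\int u\,d|\sigma|\ge1$ for all $\sigma\in\mathcal N(S)$. We first show that, for any $q\in(0,\infty)$,
\begin{equation}\label{e5.1}
 d_q(\mu;S)\le\int u^q\,d\mu,\qquad u\in\mathcal U,\ \mu\in\M .
\end{equation}
Let $q\ge1$ and $d:=d_q(\mu;S)>0$. By the Hahn--Banach theorem there is a function $f$ of norm $d^{-1/q}$ in the dual of $L^q(\mu)$ such that $f\,d\mu\in\mathcal N(S)$. Then
\[
 1\le\int u|f|\,d\mu\le d^{-1/q}\Big(\int u^q\,d\mu\Big)^{1/q},
\]
which is (\ref{e5.1}). If $q<1$, H\"older's inequality gives
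\[
 \int|F|^q\,d\mu\le\Big(\int|F|u^{q-1}\,d\mu\Big)^q\Big(\int u^q\,d\mu\Big)^{1-q},
\]
and (\ref{e5.1}) follows from the case of exponent $1$, applied to the measure $u^{q-1}d\mu$.

Next we show that $u\in\mathcal U$ implies $v:=u^\theta\in\mathcal U$. Let $\sigma\in\mathcal N(S)$, $d\mu:=v^{1-p}d|\sigma|$, and
\[
 I:=\int v\,d|\sigma|=\int v^p\,d\mu=\int u^q\,d\mu .
\]
Since $p\ge1$, every $F\in\F(S)$ satisfies
\[
 1\le\int|F|\,d|\sigma|=\int|F|v^{p-1}\,d\mu\le\Big(\int|F|^p\,d\mu\Big)^{1/p}I^{1-1/p}.
\]
By (C1) and (\ref{e5.1}), $d_p(\mu;S)\le d_q(\mu;S)\le I$. Taking the infimum over $F$ we get $1\le I$, as required.

Now let $F\in\F(S)$, $\varepsilon>0$ and $\sigma\in\mathcal R(S)$. The function $u:=|F|+\varepsilon$ belongs to $\mathcal U$. Hence $\int\theta^{-n}(u^{\theta^n}-1)\,d\sigma\ge0$ for all $n\in\N$. As $\theta<1$, the integrand tends to $\log u$ uniformly. Letting $\varepsilon\to0$ we obtain (J).
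\end{proof}

The next lemma removes the topology of $G$.

\begin{lemma}\label{l5.2}
Let $S\subseteq G\setminus\{0\}$ be closed in $G$ and have property {\rm(J)}. If $H$ is any subgroup of $G$, equipped with the discrete topology, then $S\cap H$ has property {\rm(J)} as a subset of $H$.
\end{lemma}

\begin{proof}
Let $\hat H$ be the compact dual of $H$. Restriction of characters maps $\Gamma$ continuously to $\hat H$, so functions on $\hat H$ can be regarded as functions on $\Gamma$. Fix $F\in\F(S\cap H)$ and $\varepsilon>0$, and put $u:=\log(|F|+\varepsilon)$. We have to show that $\int u\,d\sigma\ge0$ for every measure $\sigma\in\mathcal R(S\cap H)$ on $\hat H$.

Convolving $\sigma$ with an approximate identity of non-negative trigonometric polynomials, we may assume that $d\sigma=P\,d\lambda$, where $P=\sum_{x\in D}c_xe_x\ge0$, $c_0=1$, and $D=-D$ is a finite subset of $H\setminus S$. For every neighbourhood $U$ of $0$ in $G$ there is a continuous positive definite function which equals $1$ at $0$ and vanishes outside $U$. By Bochner's theorem, cf.~\cite[Ch.~1]{Ru}, there is a probability measure $\sigma_U\in\M$ with $\int e_x\,d\sigma_U=0$ for $x\notin U$.

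The closed set $(S+D)\cup(D\setminus\{0\})$ does not contain $0$. If $U$ is disjoint from it, then $P\,d\sigma_U\in\mathcal R(S)$, and so $\int uP\,d\sigma_U\ge0$. As $U$ shrinks, the images of the $\sigma_U$ on $\hat H$ tend to $\lambda$ in the weak* sense, because their Fourier coefficients converge. Hence $\int uP\,d\lambda\ge0$.
\end{proof}

\begin{lemma}\label{l5.3}
Let $G$ be discrete and let the non-empty set $S\subseteq G\setminus\{0\}$ have property {\rm(J)}.
\begin{itemize}
\item[(i)] $S$ is a semigroup.
\item[(ii)] Let $\pi:G\to\Z$ be a homomorphism such that $\pi(S)$ is a subset of $\N$ containing two consecutive integers. Then $\pi(S)=\N$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $\sigma\in\mathcal R(S)$ and $\tau\in\T(S)$. The function $\zeta\mapsto\int\log(1+\zeta\tau)\,d\sigma$ is analytic near $0$, vanishes at $0$ and has non-negative real part. So it vanishes identically, that is, $\int\tau^n\,d\sigma=0$ for all $n\in\N$. By polarization, $\int e_x\,d\sigma=0$ for all $x$ in the semigroup $S'$ generated by $S$.

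The choice $\sigma=\lambda$ shows that $0\notin S'$. Hence every $x\in S'$ satisfies $-x\notin S$ and $2x\ne0$. If there were an $x\in S'\setminus S$, then $d\sigma:=(1+\re e_x)\,d\lambda$ would belong to $\mathcal R(S)$ and satisfy $\int e_x\,d\sigma=\frac12$, a contradiction.

(ii) The dual map $\hat\pi$ carries $\mathcal R(\pi(S))$ into $\mathcal R(S)$, and $\F(\pi(S))=\F(S)\circ\hat\pi$. So $\pi(S)$ has property (J). It is a semigroup with greatest common divisor $1$, whence $J:=\N\setminus\pi(S)$ is finite. Suppose that $n\in J$. Then $d\sigma:=(1-\re z^n)\,d\lambda$ belongs to $\mathcal R(\pi(S))$. For $t>1$ the function $F_t$ from (\ref{e3.4}) belongs to $\overline\F(\pi(S))$ and has no zeros on the circle, so that (J) gives $\int\log|F_t|\,d\sigma\ge0$. But $\log|1-tz|=\log t-\re\sum_{j\ge1}t^{-j}z^j/j$ for $|z|=1$, and therefore
\[
 \int\log|F_t|\,d\sigma=\log t-\frac{t^n-t^{-n}}{2n}<0 .
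\]
Hence $J$ is empty.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1.2}]
The implication (i) $\to$ (ii) is trivial.

(ii) $\to$ (iii). By Lemmas \ref{l5.1} and \ref{l5.2}, the intersection of $S$ with any subgroup of $G$, taken discrete, has property (J). By Lemma \ref{l5.3}(i), $S$ is a semigroup. In particular, its elements have infinite order.

Let $A\subseteq S$ be finite and non-empty, $H:=\langle A\rangle$ and $S_H:=S\cap H$. There is a homomorphism $\iota$ of $H$ onto $\Z^r\subseteq\R^r$ with finite kernel, where $r\ge1$. Let $K$ be the convex cone of all non-empty linear combinations of elements of $\iota(S_H)$ with positive coefficients. It spans $\R^r$, so its interior $\Omega$ is non-empty, $K\subseteq\overline\Omega$, and $\Omega$ is the interior of $\overline\Omega$. We claim that
\begin{equation}\label{e5.2}
 x\in H,\ \iota(x)\in\Omega\quad\Longrightarrow\quad x\in S .
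\end{equation}
Note first that if $\iota(y)\in K$, then $ly\in S$ for some $l\in\N$. Indeed, the coefficients representing $\iota(y)$ solve a rational linear system and so can be chosen positive and rational. It remains to clear denominators and to multiply by the order of the kernel of $\iota$.

Now let $\iota(x)\in\Omega$. Since $S_H$ is a semigroup generating $H$, we can write $x=s_1-s_2$ with $s_1,s_2\in S_H$. For large $M\in\N$ we have $\iota(Mx-s_2)\in K$, hence $s:=l(Mx-s_2)\in S$ for some $l\in\N$. Then both $lMx=s+ls_2$ and $(lM+1)x=s+(l-1)s_2+s_1$ belong to $S$. So $x$ has infinite order, and $S$, being a semigroup without $0$, contains no negative multiple of $x$. Lemma \ref{l5.3}(ii), applied to $S\cap\langle x\rangle$ and $\pi(nx):=n$, proves (\ref{e5.2}).

In particular $0\notin\Omega$, and there is a linear functional $\psi$ on $\R^r$ which is positive on $\Omega$. If $\Omega=\{\psi>0\}$, then $\psi\circ\iota$ is the homomorphism required in (H). Suppose that $\Omega\ne\{\psi>0\}$. Then the open cone $\{\psi>0\}\setminus\overline\Omega$ is non-empty, and we can choose $x,y\in H$ with $\iota(x)\in\Omega$ and $\pm\iota(y)\notin\overline\Omega$. The vectors $\iota(x)$ and $\iota(y)$ are linearly independent. Choose $M\in\N$ such that $\delta\iota(x)\pm\iota(y)\notin\overline\Omega$ for $0\le\delta<1/M$.

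Let $nx+jy\in S$, where $n,j\in\Z$. Then $n\ge0$, since otherwise $j\iota(y)\in\overline\Omega+\Omega\subseteq\Omega$. The choice of $M$ gives $|j|\le Mn$, and $0\notin S$ gives $n\ge1$. Hence the homomorphism
\[
 \pi(nx+jy):=(M+2)n+j
\]
is at least $2$ on $S\cap\langle x,y\rangle$. On the other hand, for large $n$ both $nx$ and $nx+y$ belong to $S$ by (\ref{e5.2}), and $\pi$ takes consecutive values at these points. This contradicts Lemma \ref{l5.3}(ii).

(iii) $\to$ (i). We verify the hypothesis of Lemma \ref{l2.1} for every $\theta>0$. Condition (H) is purely algebraic, and $\Gamma$ is contained in the dual of the discrete group $G$. So we may assume that $G$ is discrete. Condition (H) with $A=\{x,y\}$ gives $\psi(x+y)>0$, so $S$ is a semigroup.

We prove (J) for $F=1+\sum_{x\in A}c_xe_x$ by induction on the number of elements of $A\subseteq S$, the case $A=\emptyset$ being trivial. Let $\sigma\in\mathcal R(S)$ and $\varepsilon>0$, take $\psi$ from (H), and set
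\[
 F_\zeta:=1+\sum_{x\in A}c_x\ee^{-\zeta\psi(x)}e_x,\qquad f(\zeta):=\int\log(|F_\zeta|^2+\varepsilon)\,d\sigma,\qquad\zeta\in\mathbb C .
\]
Since $\sigma$ is real, $\int e_x\,d\sigma=0$ for all $x\in\langle A\rangle$ with $\psi(x)\ne0$. So the image of $\sigma$ on the dual of $\langle A\rangle$ is invariant under translation by the characters $\ee^{\ii t\psi}$, $t\in\R$. Hence the subharmonic function $f$ depends only on $\re\zeta$ and is convex on $\R$. As $\zeta\to+\infty$, $F_\zeta$ tends uniformly to a function $F_\infty\in\F(S)$ with fewer frequencies. A convex function with a finite limit at $+\infty$ is non-increasing. Thus
\[
 f(0)\ge\int\log(|F_\infty|^2+\varepsilon)\,d\sigma\ge0
\]
by the induction hypothesis, and (J) follows as $\varepsilon\to0$.

Finally, let $F\in\F(S)$, $\varepsilon>0$ and $u:=\log(|F|+\varepsilon)$. Suppose that the open convex set of real continuous functions $v<u$ on the compact group $\Gamma$ does not meet the subspace $\re\T(S)$. By the Hahn--Banach theorem there is a real measure $\sigma$ which annihilates $\T(S)$ and satisfies $\int v\,d\sigma<0$ for all $v<u$. Such a measure is non-zero and non-negative, and $\int u\,d\sigma\le0$. After normalization this contradicts (J), because $u>\log|F|$. So $\re\tau<u$ for some $\tau\in\T(S)$. Since $S$ is a semigroup, $F^*:=\exp(\theta\tau)$ belongs to $\overline\F(S)$, and $|F^*|\le(|F|+\varepsilon)^\theta$.
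\end{proof}

For random fields condition (H) can be made explicit.

\begin{corollary}\label{c5.4}
Let $S$ be a non-empty subset of $\Z^r\setminus\{0\}$. The error $d_p(\mu;S)$ is independent of $p$ for all $\mu\in\M$ if and only if
\[
 S=\bigcup_{j=1}^n\{x\in H_j:\psi_j(x)>0\}
\]
for some subgroups $H_j$ of $\Z^r$ and non-zero homomorphisms $\psi_j:H_j\to\R$ with $H_{j+1}\subseteq\ker\psi_j$, $j<n$. For $r=1$ this means $S=k\N$ with $k\in\Z\setminus\{0\}$.
\end{corollary}

\begin{proof}
Let $S$ have this form. Given $A$, let $j$ be the least index such that $A$ meets the $j$-th set of the union. The restriction of $\psi_j$ to $\langle A\rangle$ is as required in (H).

Conversely, assume (H). The group $H_1:=\langle S\rangle$ is generated by a finite set $A\subseteq S$. Let $\psi_1$ be the corresponding homomorphism. As $S$ is a semigroup without $0$, we have $S\cap(-S)=\emptyset$, whence $\psi_1\ge0$ on $S$. The set $S\cap\ker\psi_1$ is either empty, or it satisfies (H) and generates a group of smaller rank. The assertion follows by induction on the rank.
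\end{proof}

The restriction $p\ge1$ in Theorem \ref{t1.2}(ii) is sharp.

\begin{example}\label{ex5.5}
Let $S=\Z\setminus\{0\}$ and $p<1$. Every translate of the Fej\'er kernel $K_n$ belongs to $\F(S)$. Averaging over the translates gives $d_p(\mu;S)\le\mu(\Gamma)\int K_n^p\,d\lambda$, which tends to $0$. So all errors with exponent less than $1$ vanish, as is also noted in \cite[Section 4]{FK}. Thus (C1) holds whenever $p<1$, although $S$ does not satisfy (H).
\end{example}

%=============================================%

\section{Orthants and continuous time}

We conclude with two classical observation sets which behave as if they had infinitely many gaps.

\begin{theorem}\label{t6.1}
Let $G=\Z^r$ with $r\ge2$ and $S=\N_0^r\setminus\{0\}$, or let $G=\R$ and $S=[a,\infty)$ with $a>0$. For $p,q\in(0,\infty)$, each of {\rm(C1)} and {\rm(C2)} holds if and only if $q/p\in\N$.
\end{theorem}

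\begin{proof}
Both sets are semigroups. By Lemma \ref{l2.1} we only have to disprove (C2) for $\theta\notin\N$. Fix an integer $g>\theta$.

In the first case let $\pi(x):=(g+1)x_1+(g+2)(x_2+\dots+x_r)$. Then $\pi(S)\subseteq\N$ is a semigroup with greatest common divisor $1$ and with at least $g$ gaps. Apply Theorem \ref{t3.2} and Lemma \ref{l2.2}.

In the second case $\Gamma=\R$ and $e_x(\gamma)=\ee^{\ii x\gamma}$. After a dilation we may assume $a=g+1$. Let $\ell(z):=-\sum_{n=1}^gz^n/n$ and
\[
 d\mu_t:=|\exp\ell(t\ee^{\ii\gamma})|^q\,\frac{d\gamma}{\pi(1+\gamma^2)},\qquad t\ge1 .
\]
The function $F_t(\ee^{\ii\gamma})$, cf.~(\ref{e3.4}), shows that $d_q(\mu_t;S)\le(1+t)^q$. For $F\in\F(S)$ we have an absolutely convergent expansion
\[
 B(\gamma):=F(\gamma)\exp(\theta\ell(t\ee^{\ii\gamma}))=\sum_{n=0}^g\binom\theta n(-t)^n\ee^{\ii n\gamma}+\sum_{x\ge g+1}\beta_x\ee^{\ii x\gamma}.
\]
So $|B|^p$ is bounded and subharmonic in the upper half-plane and continuous up to the boundary. Majorizing it by its Poisson integral and using $1+u^2\le2(1+\gamma^2)(1+(u-\gamma)^2)$, we obtain
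\[
 |B(\gamma+\ii)|^p\le2(1+\gamma^2)\int|F|^p\,d\mu_t,\qquad\gamma\in\R .
\]
Choose a Schwartz function $\chi$ such that $\int\chi(\gamma)\ee^{\ii x\gamma}\,d\gamma$ equals $1$ for $x=g$ and $0$ for $|x-g|\ge1$. Then
\[
 \Big|\binom\theta g\Big|\,t^g\ee^{-g}=\Big|\int B(\gamma+\ii)\chi(\gamma)\,d\gamma\Big|\le C\Big(\int|F|^p\,d\mu_t\Big)^{1/p},
\]
where $C$ depends only on $\chi$ and $p$. Since $\binom\theta g\ne0$, it follows that $d_p(\mu_t;S)\ge c\,t^{gp}$. As $gp>q$, inequality (C2) fails.
\end{proof}

%=============================================%

\end{document}
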